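# Goodness of Fit of Log-linear Models in Large Sparse Tables: Sample Sizes With and Without Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Fienberg and Rinaldo [24] asked whether the fit of a log-linear model survives a differentially private release, and found that the available mechanisms serve large sparse tables poorly. We study how many independent records are needed to decide whether the probabilities of an $N$-cell table lie in a log-linear model of dimension $d$ or at a fixed total variation distance from it. For every such model, of order $\sqrt N+d\,\mathrm{polylog}\,N$ records suffice, with no condition on the design, the parameters or the existence of the maximum likelihood estimate. If the model is specified in advance, the decision can be made $\epsilon$-differentially private, for $\epsilon\le1$, with $O(1/\epsilon)$ times as many records. The main tool is an estimator that solves likelihood equations in which the records carry random complex weights. For small distances and large $d\le N^{1/(1+\zeta)}$, with $\zeta>0$ fixed, we also prove two lower bounds. The order $\sqrt N+d$ cannot be improved in the worst case over models, even without privacy. A single private release that must serve all models of dimension $d$, with arbitrary designs, needs of order $\sqrt{Nd}/\epsilon$ records. When $d\ge\sqrt N$, Laplace noise on the cells of four subsamples attains this second bound up to logarithmic factors.

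**Keywords and phrases:** Bias removal; Differential privacy; Goodness of fit; Log-linear models; Risk-utility trade-off; Sparse tables.

## 1 Introduction

Surveys and censuses routinely produce contingency tables with far more cells than respondents. Log-linear models [6] summarize such a table by a much smaller number of parameters, and the summary is useful only if the model fits. In a sparse table this is hard to check. The usual reference distribution of the likelihood ratio statistic is unreliable, and the maximum likelihood estimate (MLE) may not exist [13]. Haberman [15] and Koehler [16] developed sparse asymptotics under regularity conditions or for special classes of models.

Work on distribution testing gives finite-sample answers for particular hypotheses. Paninski [19] showed that testing uniformity on $N$ cells takes of order $\sqrt N$ records. Acharya, Daskalakis and Kamath [1] tested independence and several shape constraints by first estimating the distribution in chi-squared distance on most of its support. Arora et al. [4] carried this approach over to Bayesian networks, and Canonne et al. [8] treated conditional independence. These results use the explicit form of the hypothesis. A general log-linear model, such as that of no three-factor interaction, has no closed-form estimates.

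Differential privacy [12] adds a further constraint. Barak et al. [5] gave a private mechanism for the margins of a pre-specified model. Yang, Fienberg and Rinaldo [24] extended it to non-binary tables and examined whether models that fit the confidential table still fit after perturbation. Their experiments led them to doubt that differential privacy suits large sparse tables. Private tests of a fully specified distribution are now well understood, through the work of Cai et al. [7] and Acharya, Sun and Zhang [2].

In the present paper we treat all log-linear models of dimension $d$, for independently sampled records and $\epsilon\le1$. Let $\alpha$ be the total variation distance to be detected. Up to logarithmic factors, the results are as follows.

- Every model can be checked with $(\sqrt N+d)/\alpha^2$ records. A curator who knows the model can do so privately with $1/\epsilon$ times as many (Theorem 2).
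- For small $\alpha$ and large $d\le N^{1/(1+\zeta)}$, the order $(\sqrt N+d)/\alpha^2$ is necessary in the worst case over models. In the same range, a private release that serves every model of dimension $d$ needs $\sqrt{Nd}/(\alpha\epsilon)+d/\alpha^2$ records (Theorem 3). The hard models have general, non-hierarchical designs.
- The last bound is attained when $d\ge\sqrt N$ (Theorem 4).

We know of no earlier bound of order $\sqrt N+d$ for general log-linear models, with or without privacy. The obstacle is that an estimate can be accurate on average and still be much too small in a few unknown cells, which then dominate a chi-squared statistic. Theorem 1 removes this obstacle. When the model holds, a number of records nearly linear in $d$ gives small relative error in *every* cell of a known set of nearly full probability.

Sections 2 to 4 give the definitions. Section 5 constructs the estimator and the test. Section 6 proves the lower bounds and treats models that the curator did not anticipate.

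## 2 Differential Privacy

Two tables of $n$ records are neighbors if one is obtained from the other by moving one record. A mechanism $K$ is a randomized function of the table, with arbitrary output.

**Definition 1.** *The mechanism $K$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $f,f'$ and all measurable sets $A$,*
$$\Pr[K(f)\in A]\le e^\epsilon\Pr[K(f')\in A]+\delta .$$
*When $\delta=0$ we call it $\epsilon$-differentially private.*

Throughout, $0<\epsilon\le1$. If a statistic changes by at most $s$ in $L_1$ norm between neighbors, then adding independent Laplace noise of scale $s/\epsilon$ to its coordinates is $\epsilon$-differentially private [12].

## 3 Notation for Contingency Tables and Log-linear Models

Let $\Omega$ be the set of $N\ge2$ cells. The table $f$ counts $n$ independent records drawn from a distribution $p$ on $\Omega$. We write
$$\mathrm{TV}(p,q)=\tfrac12\|p-q\|_1,\qquad h^2(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2 .$$
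The pairing $\langle u,v\rangle=\sum u_iv_i$ is bilinear, also for complex vectors, and $\|u\|_G^2=u^TGu$ for real $u$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $d<N$ and $D=d+1$. Given offsets $w(x)\ge0$ and design vectors $a_x\in\mathbb R^{D}$ with first coordinate 1, put
$$q_\theta(x)=w(x)e^{\langle a_x,\theta\rangle}.$$
A *log-linear model of dimension at most $d$* is the closure $\mathcal M$ of the set of probability vectors of this form. Taking the closure admits distributions on the boundary.

*Example 1.* In a hierarchical model, $w=1$ and the design spans the indicators of the entries of the chosen margins. The model $[AB][AC][BC]$ on an $I\times I\times I$ table has $N=I^3$ and $d=3I(I-1)$.

Our procedures put the records in random order and use disjoint batches, which we call *fresh*. A *Poisson batch* has Poisson($m$) size, so that its cell counts are independent Poisson variables. We always reserve twice the expected total size of these batches. The reserve then runs out with probability at most $0.01$, independently of the data, in which case the procedure reports failure.

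We need two facts of a standard kind.

**Lemma 1.** *(a) For each integer $r\ge1$, there is a set of at most $(rN^2+1)^D$ distributions $q_\theta\in\mathcal M$ such that every member of $\mathcal M$ is within $L_1$ distance $1/r$ of one of them.*

*(b) From $m$ records drawn from $p\in\mathcal M$, one can find $q_{\theta_0}\in\mathcal M$ such that $h^2(p,q_{\theta_0})\le CD\log(mN)/m$ with probability at least $0.99$.*

*Proof.* (a) For $w(x)>0$ and $1\le j\le rN$, the condition $q_\theta(x)\ge j/(rN)$ is an affine inequality in $\theta$. A list of $M$ affine inequalities on $\mathbb R^D$ has at most $(M+1)^D$ patterns of truth values [10]. Two distributions with the same pattern differ by at most $1/(rN)$ in each cell. Keep one distribution for each pattern.

(b) Maximize the likelihood over the set in (a), with $r=100m$. Let $q^*$ be its member nearest to $p$. The sample can be coupled to equal a sample from $q^*$ with probability at least $0.995$. Under $q^*$, Markov's inequality for the square root of the likelihood ratio shows that $q$ has likelihood at least that of $q^*$ with probability at most $e^{-mh^2(q,q^*)/2}$. A union bound and the inequality $h^2(p,q^*)\le\|p-q^*\|_1$ finish the proof. ∎

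**Lemma 2.** *Let $X,X'$ be independent real vectors, each with independent coordinates, mean $\mu$ and variances $s_x^2$. With probability at least $0.99$,*
$$\big|\langle X,X'\rangle-\|\mu\|_2^2\big|\le\tfrac12\|\mu\|_2^2+110\Big(\sum_xs_x^4\Big)^{1/2}.$$

*Proof.* Put $t=(\sum s_x^4)^{1/2}$. The variance is $\sum(s_x^4+2s_x^2\mu_x^2)\le t^2+2t\|\mu\|_2^2$. Apply Chebyshev's inequality at ten standard deviations, and use $10\sqrt{2t}\,\|\mu\|_2\le\frac12\|\mu\|_2^2+100t$. ∎

## 4 The Risk-Utility Trade-off for Model Checking

We measure risk by $\epsilon$, and utility by the lack of fit that can be detected.

**Definition 2.** *Let $0<\alpha<1$. A test* checks $\mathcal M$ at distance $\alpha$ *if it accepts with probability at least $0.9$ whenever $p\in\mathcal M$, and rejects with probability at least $0.9$ whenever $\mathrm{TV}(p,q)\ge\alpha$ for all $q\in\mathcal M$.*

When the model is pre-specified, as in [5,24], the mechanism may depend on it. An agency that publishes once, for users whose models it does not know, faces a stronger requirement.

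**Definition 3.** *A mechanism $K$* supports dimension $d$ at distance $\alpha$ *if every log-linear model of dimension at most $d$ is checked at distance $\alpha$ by some test that sees the data only through $K(f)$.*

In Definition 3 the test may depend on the model, but $K$ may not.

## 5 A Differentially Private Test for a Pre-specified Model

### 5.1 Likelihood Equations with Complex Weights

The likelihood equations are nonlinear, so sampling noise biases their solution. We remove this bias, to all orders, by weighting the records.

Let $W=2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[0,2\pi]$. Then $EW=1$ and $EW^j=0$ for all $j\ge2$. Hence every function $g$ holomorphic near the closed disc of radius 2 satisfies
$$Eg(W)=g(0)+g'(0).\tag{1}$$
Take a Poisson batch of mean size $m$ and give each record an independent copy of $W$. The *marked table* $\tilde p$ has as its entry $\tilde p(y)$ the sum of the weights in cell $y$, divided by $m$.

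The closest idea we know is due to Stefanski [21], who added imaginary noise to estimate entire functions of a normal mean without bias. Koltchinskii and Zhilova [17] reduce the bias of smooth functionals by iteration. Here the function to be estimated is implicit and is not defined for all data, so we must also show that the data stay in its domain.

**Lemma 3.** *Let $b_j$, for $j$ in a finite nonempty set $\mathcal J$, and $c_y$, for $y\in\Omega$, be vectors in $\mathbb R^M$. Let $s_j\ge0$, and let $L$ be a real matrix with $u^TLu\ge\|u\|_2^2$ for all real $u$. Suppose that, for some $\Lambda>0$ and $\sigma\ge1$,*
$$\|b_j\|_2^2\le\Lambda,\qquad\|c_y\|_2^2\le\sigma^2\Lambda,\qquad\sum_yp(y)c_yc_y^T\preceq\sigma^2I .$$
*Then the map*
$$\Psi(u)=Lu+\sum_js_j\big(e^{\langle b_j,u\rangle}-1\big)b_j$$
*is one-to-one on the strip $\mathcal D=\{u\in\mathbb C^M:|\mathrm{Im}\langle b_j,u\rangle|<\pi/2\text{ for all }j\}$. For $0<\eta\le1/4$, the equation*
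$$\Psi(u)=\sum_y\big(\tilde p(y)-p(y)\big)c_y$$
*has a solution with $\max_j|\langle b_j,u\rangle|<\eta$, except with probability at most $4|\mathcal J|\exp\big(-c\eta^2m/(\sigma^2\Lambda)\big)$.*

*Proof.* Write $|u|_*=\max_j|\langle b_j,u\rangle|$, so that $|u|_*\le\sqrt\Lambda\|u\|_2$.

*The inverse map.* For $u,u+\Delta$ in the convex set $\mathcal D$,
$$\mathrm{Re}\,\langle\overline\Delta,\Psi(u+\Delta)-\Psi(u)\rangle\ge\|\Delta\|_2^2+\sum_js_j|\langle b_j,\Delta\rangle|^2\int_0^1\mathrm{Re}\,e^{\langle b_j,u+t\Delta\rangle}dt.\tag{2}$$
The integrands are positive, so $\Psi$ does not decrease distances on $\mathcal D$. It is therefore one-to-one and open, with a holomorphic 1-Lipschitz inverse.

Put $r=1/(4\sqrt\Lambda)$. If $|u|_*\le1/4$, the closed ball of radius $r$ about $u$ lies in $\{|\cdot|_*\le1/2\}\subset\mathcal D$. The image of its boundary is at distance at least $r$ from $\Psi(u)$. By connectedness, the image of this ball contains the open ball of radius $r$ about $\Psi(u)$.

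We may assume $m\ge16\sigma\Lambda$, since otherwise the probability bound is vacuous for small $c$. Then $\|zc_y\|_2\le r/2$ whenever $|z|=2/m$.

*The effect of one record.* Fix $u$ with $|u|_*\le1/4$ and $z$ with $|z|=2/m$. Define
$$\Delta^y=\Psi^{-1}\big(\Psi(u)+zc_y\big)-u,\qquad\Delta^y_j=\langle b_j,\Delta^y\rangle .$$
We claim that
$$|\Delta_j^y|\le\frac{2\sigma\Lambda}m,\qquad Q:=\max_j\sum_yp(y)|\Delta^y_j|^2\le\frac{16\sigma^2\Lambda}{m^2}.\tag{3}$$
The first bound follows from the Lipschitz property. For the second, note that $\mathrm{Re}\,e^v\ge1/2$ and $|e^v|\le2$ when $|v|\le1/2$. Thus (2) gives
$$\|\Delta^y\|_2^2+\tfrac12\sum_js_j|\Delta_j^y|^2\le\|\Delta^y\|_2\,\|zc_y\|_2,\qquad\text{and so}\qquad\sum_js_j|\Delta^y_j|^2\le|z|^2\sigma^2\Lambda .$$
Fix $k\in\mathcal J$ and let $g$ solve $\Psi'(u)^Tg=b_k$. Pairing this equation with $\overline g$ gives, in the same way,
$$\|g\|_2^2\le\Lambda,\qquad\sum_js_j|\langle b_j,g\rangle|^2\le\Lambda .$$
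By Taylor's formula, $zc_y=\Psi'(u)\Delta^y+\sum_js_j\rho^y_jb_j$ with $|\rho^y_j|\le|\Delta^y_j|^2$. Pairing with $g$ yields
$$\Delta_k^y=z\langle g,c_y\rangle-\sum_js_j\rho_j^y\langle b_j,g\rangle .$$
By Cauchy–Schwarz, the squared modulus of the last sum is at most
$$|z|^2\sigma^2\Lambda\sum_js_j|\langle b_j,g\rangle|^2|\Delta_j^y|^2 .$$
Averaging over $y$ and maximizing over $k$, we obtain $Q\le2|z|^2\sigma^2\Lambda+2|z|^2\sigma^2\Lambda^2Q$. Since $|z|\sigma\Lambda\le1/8$, this proves (3).

*A martingale.* Let the records $y_i$, with weights $W_i$, arrive at the times $t_i$ of a Poisson process of rate $m$ on $[0,1]$. Put
$$Z_t=\frac1m\sum_{t_i\le t}W_ic_{y_i}-t\sum_yp(y)c_y .$$
Then $Z_0=\Psi(0)$, and $Z_1$ is the right side of the equation to be solved. Let $\tau$ be the first exit time of $Z_t$ from the open set $\mathcal O=\Psi(\{|u|_*<\eta\})$. The jumps of $Z$ have length at most $r/2$, so $Z_{t\wedge\tau}$ remains in $\Psi(\mathcal D)$.

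Let $F_j=\langle b_j,\Psi^{-1}(\cdot)\rangle$. At a point $v\in\mathcal O$, the generator of $Z$ applied to $F_j$ equals
$$m\sum_yp(y)\Big(EF_j(v+Wc_y/m)-F_j(v)-F_j'(v)c_y/m\Big),$$
which vanishes by (1). Hence $F_j(Z_{t\wedge\tau})$ is a bounded martingale started at zero. By (3), its real and imaginary parts have jumps at most $b=2\sigma\Lambda/m$ and predictable quadratic variation at most $V=16\sigma^2\Lambda/m$.

A real martingale with these properties has modulus at least $a$ at time 1 with probability at most $2\exp\big(-a^2/(2V+2ab)\big)$ [23, Lemma 2.1]. If $\tau\le1$, then $|F_j(Z_\tau)|\ge\eta$ for some $j$. A union bound with $a=\eta/2$ shows that $Z_1\in\mathcal O$ with the stated probability. ∎

### 5.2 Estimating Individual Cells

**Theorem 1.** *Let $\mathcal M$ be any log-linear model of dimension at most $d$, let $\alpha,\eta\in(0,1)$, and put $\ell=\log(eN/(\alpha\eta))$. From*
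$$n\ge C\,\frac{(d+1)\,\ell^8}{\alpha\eta^2}$$
*records one can compute a set $S\subseteq\Omega$ and positive numbers $\hat q(x)$, $x\in S$, with the following property. For every $p\in\mathcal M$, with probability at least $0.95$,*
$$p(S)\ge1-\alpha\qquad\text{and}\qquad e^{-\eta}\hat q(x)\le p(x)\le e^{\eta}\hat q(x)\quad\text{for all }x\in S .$$

Lemma 3 requires cells of bounded leverage. Deleting cells of high leverage can raise the leverage of the others, as in the outlier removal problem of Dunagan and Vempala [11]. We therefore delete for only logarithmically many rounds, and in each round take a proximal step [20] whose penalty controls the leverage of the remaining cells. The bias caused by the penalties falls geometrically.

For large constants $C_1$ and then $C_2$, set
$$R=\lceil C_1\ell\rceil,\qquad\tau=\frac{\alpha}{100NR},\qquad B=\log\frac e\tau,$$
$$\gamma=\frac1{10(R+B)},\qquad\kappa=\frac{1000DR}\alpha,\qquad m=\Big\lceil\frac{C_2D\ell^7}{\alpha\eta^2}\Big\rceil .$$
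Thus $R$, $B$ and $1/\gamma$ are $O(\ell)$. Let $\Gamma(T)=\sum_{x\in T}p(x)a_xa_x^T$. Each occurrence of $\hat\Gamma(T)$ denotes the same sum with $p$ replaced by the frequencies in $m$ fresh records.

**Table 1.** The cellwise estimator.

1. Compute $q_{\theta_0}$ from $m$ records by Lemma 1(b). Put $U=\{x:q_{\theta_0}(x)\ge\tau\}$ and $G_0=\hat\Gamma(U)$. Let $\mathcal E$ be the range of $G_0$. All inverses below are taken on $\mathcal E$.
2. Put $T_0=\{x\in U:a_x\in\mathcal E,\ a_x^TG_0^{-1}a_x\le\kappa\}$ and $\hat\theta_0=\theta_0$.
3. For $t=1,\dots,R$:
   - Put $U_t=\{x\in T_{t-1}:|q_{\hat\theta_{t-1}}(x)|\ge\tau\}$.
   - Put $G_t=\hat\Gamma(U_t)+\gamma G_{t-1}$ and $T_t=\{x\in U_t:a_x^TG_t^{-1}a_x\le\kappa\}$.
   - Draw a fresh marked table $\tilde p$. Solve, for $\theta_1,\dots,\theta_t\in\theta_0+\mathcal E+\mathrm i\mathcal E$, the system
   $$\sum_{x\in T_k}\big(q_{\theta_k}(x)-\tilde p(x)\big)a_x+\gamma G_k(\theta_k-\theta_{k-1})=0,\qquad k=1,\dots,t,\tag{4}$$
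   subject to $|\mathrm{Im}\langle a_x,\theta_k\rangle|<\pi/2$ for $x\in T_k$. Put $\hat\theta_t=\theta_t$. If there is no solution, report failure. If there are several, take any.
4. Return $S=T_R$ and $\hat q=|q_{\hat\theta_R}|$.

*Proof.* It suffices to treat $p=q_{\theta^*}$. Indeed, for each output the conclusion is a closed condition on $p$, and the law of the table is continuous in $p$. Fatou's lemma therefore extends the result to the closure.

*The first two steps.* Write $h=h(p,q_{\theta_0})$ and $u_0(x)=\langle a_x,\theta_0-\theta^*\rangle$. A cell outside $U$ has either $p(x)\le4\tau$ or $(\sqrt{p(x)}-\sqrt{q_{\theta_0}(x)})^2\ge p(x)/4$. Hence
$$p(U^c)\le4N\tau+4h^2.\tag{5}$$
On $U$ we have $u_0\ge-B$. Since $u^2\le(B+2)^2(e^{u/2}-1)^2$ for $u\ge-B$, it follows that $\sum_Up\,u_0^2\le(B+2)^2h^2$. This sum is also the conditional expectation of $\|\theta_0-\theta^*\|^2_{G_0}$. By Lemma 1(b) and Markov's inequality, with probability at least $0.98$,
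$$h^2\le\frac\alpha{100},\qquad\sum_Up\,u_0^2+\|\theta_0-\theta^*\|^2_{G_0}\le\frac\alpha{200}.\tag{6}$$

We bound $p(U\setminus T_0)$ by a leave-one-out argument, as in [9]. Add one more record $x$ to the $m$ that define $G_0$. The leverage scores of the $m+1$ vectors $a_y1_U(y)$ are exchangeable and sum to at most $D$. If $x\in U\setminus T_0$, its score is at least $\kappa/(m+\kappa)\ge\kappa/(2m)$. So $Ep(U\setminus T_0)\le2D/\kappa$, and with probability at least $0.99$,
$$p(U\setminus T_0)\le200D/\kappa.\tag{7}$$
Now replace $\theta^*-\theta_0$ by its orthogonal projection on $\mathcal E$. This changes neither its $G_0$-norm nor the identity $p=q_{\theta^*}$ on $T_0$.

*Sampling error.* Let $\theta_k^\circ$ be the real solution of (4) with $p$ in place of $\tilde p$, starting from $\theta_0^\circ=\theta_0$. It exists because it minimizes, over $\theta_0+\mathcal E$, the strongly convex function
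$$\sum_{x\in T_k}p(x)\,\phi\big(\langle a_x,\theta-\theta^*\rangle\big)+\frac\gamma2\|\theta-\theta^\circ_{k-1}\|^2_{G_k},\qquad\phi(u)=e^u-1-u.\tag{8}$$
Put $H_t=\Gamma(U_t)+\gamma G_{t-1}$. We show that, with probability at least $0.99$, every round succeeds and satisfies
$$(1-\gamma)H_t\preceq G_t\preceq(1+\gamma)H_t,\tag{9}$$
$$|\langle a_x,\hat\theta_t-\theta^\circ_t\rangle|\le\eta/4\qquad(x\in T_t).\tag{10}$$
We condition on the past and assume that the earlier instances hold.

The matrix Bernstein inequality [22] states the following. If $m$ i.i.d. positive semidefinite matrices of order at most $D$ have norm at most $b$ and mean at most $I$, their average is within $\gamma\le1$ of its mean, except with probability $2D\exp(-c\gamma^2m/b)$. For $x\in U_t$ we have $a_x^TH_t^{-1}a_x\le\kappa/\gamma$. So (9) fails with probability at most $2D\exp(-c\gamma^3m/\kappa)$. From (9) we get
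$$\Gamma(T_k)\preceq\Gamma(U_k)\preceq(1+2\gamma)G_k\quad(1\le k\le t),\qquad G_{k+1}\preceq(1+5\gamma)G_k\quad(1\le k<t).\tag{11}$$

For (10), write $v_k=\theta_k-\theta_k^\circ$, with $v_0=0$. Subtract from the $k$th equation of (4) the equation for $\theta^\circ_k$, and multiply by $\omega_k=R+1-k$. This gives
$$\omega_k\gamma G_k(v_k-v_{k-1})+\sum_{x\in T_k}\omega_kq_{\theta_k^\circ}(x)\big(e^{\langle a_x,v_k\rangle}-1\big)a_x=\sum_{y\in T_k}\big(\tilde p(y)-p(y)\big)\omega_ka_y.\tag{12}$$
By (11) and $5\gamma R\le1/2$, the linear part satisfies, for real $v$,
$$\sum_k\omega_k\gamma\,v_k^TG_k(v_k-v_{k-1})\ge\frac\gamma2\sum_k\omega_k\big(\|v_k\|^2_{G_k}-\|v_{k-1}\|^2_{G_k}\big)\ge\frac\gamma4\sum_k\|v_k\|_{G_k}^2 .$$

Take $(\gamma G_k/4)^{1/2}v_k$ as the $k$th block of the unknown, and multiply (12) by $(\gamma G_k/4)^{-1/2}$. The whole system now has the form in Lemma 3. The indices are the pairs $(k,x)$ with $x\in T_k$. The vector $b_{k,x}$ equals $(\gamma G_k/4)^{-1/2}a_x$ in block $k$ and vanishes elsewhere, and
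$$s_{k,x}=\omega_kq_{\theta_k^\circ}(x),\qquad c_y=\sum_{k:\,y\in T_k}\omega_kb_{k,y}.$$
We can take $\Lambda=4\kappa/\gamma$. Then $\|c_y\|_2^2\le R^3\Lambda$, while Cauchy–Schwarz and (11) give $\sum_yp(y)c_yc_y^T\preceq(8R^3/\gamma)I$. So we can take $\sigma^2=8R^3/\gamma$.

The $\theta_k^\circ$ are real, so the strip in Lemma 3 is the one imposed in Table 1. The solution is therefore unique. It exists and satisfies (10), except with probability at most
$$4NR\exp\big(-c\eta^2\gamma^2m/(\kappa R^3)\big).$$
For large $C_2$, all these failure probabilities sum to at most $0.01$.

*Bias.* For $t\ge1$, put
$$u_t(x)=\langle a_x,\theta_t^\circ-\theta^*\rangle,\qquad e_t=\|\theta^\circ_{t-1}-\theta^*\|^2_{G_t}.$$
By (6) and (9), $e_1\le\alpha/100$. Comparing the minimum of (8) with its value at $\theta^*$, and using strong convexity, gives
$$\sum_{T_t}p\,\phi(u_t)+\frac\gamma2\|\theta_t^\circ-\theta^*\|_{G_t}^2\le\frac\gamma2e_t.\tag{13}$$
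On $U_{t+1}$, (10) gives $pe^{u_t}\ge\tau/e$, and so $u_t\ge-B$. For $u\ge-B$ we have $u^2\le(B+2)\phi(u)$. Hence (9) and (13) give
$$e_{t+1}\le2\Big(\sum_{U_{t+1}}p\,u_t^2+\gamma\|\theta_t^\circ-\theta^*\|^2_{G_t}\Big)\le(B+4)\gamma e_t\le e_t/2 .$$
For $x\in T_R$ it follows that $u_R(x)^2\le\kappa e_R\le20DR2^{-R}\le\eta^2/4$, when $C_1$ is large. Together with (10), this proves the relative error bound.

*Discarded probability.* By Markov's inequality and (11),
$$p(U_t\setminus T_t)\le\mathrm{tr}\big(G_t^{-1}\Gamma(U_t)\big)/\kappa\le2D/\kappa .$$
We have $U_1=T_0$. For $t\ge1$, a cell of $T_t\setminus U_{t+1}$ has $pe^{u_t}\le e\tau$. So either $p(x)\le e^3\tau$, or $u_t(x)\le-2$ and $\phi(u_t(x))\ge1$. By (13), these cells have total probability at most $e^3N\tau+e_t$. Adding (5) and (7),
$$p(S^c)\le(4+e^3R)N\tau+(200+2R)D/\kappa+4h^2+2e_1<\alpha .$$
Finally, $(3R+2)m$ records suffice for all the batches, except with probability $0.01$. The failure probabilities add up to at most $0.05$. ∎

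### 5.3 The Test

**Theorem 2.** *Let $\mathcal M$ be any log-linear model of dimension at most $d$, and put $\ell=\log(eN/\alpha)$. Then $\mathcal M$ can be checked at distance $\alpha$ from*
$$n_0=C\left(\frac{\sqrt N+(d+1)\ell}{\alpha^2}+\frac{(d+1)\ell^8}{\alpha}\right)$$
*records. It can be checked by an $\epsilon$-differentially private test, depending on $\mathcal M$, from $Cn_0/\epsilon$ records.*

Given Theorem 1, the test follows the plan of [1], and its private version uses sample-and-aggregate [18,7].

**Table 2.** The goodness-of-fit test. Any failure leads to rejection.

1. Compute $(S,\hat q)$ by Theorem 1, with $\alpha/10$ in place of $\alpha$ and $\eta=1/2$.
2. Compute $q_0\in\mathcal M$ by Lemma 1(b) from $CD\ell/\alpha^2$ fresh records.
3. For $x\in S$, let $r(x)$ be the point of $[\hat q(x)/2,\,2\hat q(x)]$ nearest to $q_0(x)$. Put $r=0$ off $S$. Reject if $\|r-q_0\|_1>\alpha/2$.
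4. Let $f',f''$ be the tables of two fresh Poisson batches of mean size $m=C\sqrt N/\alpha^2$. Reject if
$$Z=\sum_{x\in S}\frac{\big(f'(x)/m-r(x)\big)\big(f''(x)/m-r(x)\big)}{r(x)+1/N}>\frac{\alpha^2}{100}.$$
Otherwise accept.

*Proof.* Put $v=r+1/N$ and $\Delta=\sum_S(p-r)^2/v$. Since $\sum_Sp^2/v^2\le2N+2N\Delta$, Lemma 2 gives, with probability at least $0.99$,
$$|Z-\Delta|\le\frac\Delta2+\frac{110\sqrt{2N(1+\Delta)}}m\le0.501\,\Delta+\frac{\alpha^2}{1000}.\tag{14}$$

Suppose that $p\in\mathcal M$. With probability at least $0.94$, the conclusion of Theorem 1 holds and $h=h(p,q_0)\le\alpha/100$. For $x\in S$, the number $r(x)$ then lies between $p(x)$ and $q_0(x)$, and $p(x)\le4r(x)$. Therefore
$$\|r-q_0\|_1\le\|p-q_0\|_1+p(S^c)\le2h+\alpha/10,\qquad\Delta\le9h^2 .$$
By (14) the test accepts. Allowing for the Poisson reserve, the total error probability is below $0.1$.

Suppose instead that $p$ is at distance at least $\alpha$ from $\mathcal M$, and that step 4 is reached. Then $\sum_x(q_0-p)_+\ge\alpha$, so $\sum_S(r-p)_+\ge\alpha/2$. As $\sum_Sv\le3$, Cauchy–Schwarz gives $\Delta\ge\alpha^2/12$. By (14) the test rejects.

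For privacy, run this test on $k=\lceil C/\epsilon\rceil$ disjoint random groups of records. Add Laplace noise of scale $1/\epsilon$ to the number of rejections, and reject if the result exceeds $k/2$. One record affects only one verdict, so the procedure is $\epsilon$-differentially private. Chebyshev's inequality bounds its error by $0.1$. ∎

**Remarks**

1. Neither theorem assumes decomposability, bounded parameters, a lower bound on the cell probabilities, or existence of the MLE.
2. For fixed $\alpha$ and $\epsilon$, the model of Example 1 can be checked privately with $I^2\,\mathrm{polylog}\,I$ records. At this sample size almost all of the $I^3$ cells are empty.
3. Only the final verdict is released. The pair $(S,\hat q)$ is not private and stays with the curator.

## 6 Lower Bounds and Mechanisms for Unanticipated Models

### 6.1 Lower Bounds

**Theorem 3.** *There is an absolute constant $\alpha_0>0$, and for each $\zeta\in(0,1]$ there are $c_\zeta,d_\zeta>0$, such that the following holds. Let $d_\zeta\le d\le N^{1/(1+\zeta)}$ and $\alpha\le\alpha_0$, and let $K$ support dimension $d$ at distance $\alpha$.*

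*(a) Then $n\ge c_\zeta(\sqrt N+d)/\alpha^2$, even if $K$ publishes the table itself.*

*(b) If $K$ is $(\epsilon,\delta)$-differentially private with $\delta\le\epsilon/\sqrt N$, then $n\ge c_\zeta\sqrt{Nd}/(\alpha\epsilon)$.*

The term $\sqrt N/\alpha^2$ is Paninski's lower bound for the uniform distribution [19]. For the others, we show that the release must carry of order $d$ nats of information. This does not follow from the difficulty of estimation, since a model can sometimes be tested with fewer records than it has parameters [8]. Our argument adapts the hidden matching method of Gavinsky et al. [14].

Take $N'=d\lfloor N/(4d)\rfloor\ge N/8$ pairs of cells $(i,\pm)$. For $z\in\{\pm1\}^{N'}$ and $0<\rho\le1/2$, let
$$p_z(i,\pm)=\frac{1\pm\rho z_i}{2N'}.$$
Let $z$ be uniform, and let $Y$ be the output of $K$ on $n$ records from $p_z$. We write $I(\cdot\,;\cdot)$ for mutual information.

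**Lemma 4.** *We have $I(z;Y)\le n\rho^2$. Under the hypothesis of (b), also $I(z;Y)\le C(v+v^2)$, where $v=n\rho\epsilon/\sqrt N$.*

*Proof.* The Kullback–Leibler divergence of $p_z$ from the uniform distribution on the paired cells is at most $\rho^2$. This gives the first bound.

For the second, independence of the $z_i$ gives $I(z;Y)\le\sum_iI(z_i;Y\mid z_{-i})$. Let $Q,Q'$ be the laws of $Y$ for two sign vectors that differ in one place. The corresponding cell distributions differ by moving probability $\rho/N'$ between two cells.

Change the distribution of one record at a time. Conditionally on the cell of that record, the probability of an event lies between some number $a$ and $e^\epsilon a+\delta$. Each change therefore raises a probability $P\ge a$ by at most $(\rho/N')(2\epsilon P+\delta)$.

Put $\epsilon'=2n\rho\epsilon/N'$ and $\delta'=n\rho\delta/N'$. If $\epsilon'\le1$, iteration gives $Q(A)\le e^{\epsilon'}Q'(A)+3\delta'$ for all $A$, and symmetrically. In terms of densities,
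$$|Q-Q'|\le2\epsilon'(Q+Q')+g,\qquad0\le g\le Q+Q',\qquad\int g\le6\delta' .$$
Bounding divergence by chi-squared distance,
$$I(z_i;Y\mid z_{-i})\le E\int\frac{(Q-Q')^2}{Q+Q'}\le C(\epsilon'^2+\delta').$$
Sum over $i$ and use $n\rho\delta\le v$. If $\epsilon'>1$, the trivial bound $I(z;Y)\le N'$ is already at most $Cv^2$. ∎

*Proof of Theorem 3.* By Lemma 4, it suffices to prove that $I(z;Y)\ge c_\zeta d$ when $\rho$ is a large absolute multiple of $\alpha$. Throughout, $d$ is large in terms of $\zeta$.

*A code.* Put $s=2\lfloor(\zeta/4)\log_2d\rfloor$ and $t=\lfloor d/(3200s)\rfloor$. A Hamming ball of radius $s/10$ has at most $2^{0.47s}$ points. So the greedy construction gives a linear code $\mathcal T\subset\mathbb F_2^s$ of dimension $s/2$ whose nonzero words have weight above $s/10$. Write $\chi_T(u)=\prod_{j\in T}u_j$, and let
$$\mathcal C=\{u\in\{\pm1\}^s:\chi_T(u)=1\text{ for all }T\in\mathcal T\}.$$
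Then $|\mathcal C|=2^{s/2}$. The uniform law on $\mathcal C$ has density $\sum_{T\in\mathcal T}\chi_T$ with respect to the uniform law on the cube.

*The models.* Divide the pairs of cells into $d$ equal groups, and let $j(i)$ be the group of pair $i$. A model is indexed by signs $\sigma\in\{\pm1\}^{N'}$, tuples $J_1,\dots,J_t\in\{1,\dots,d\}^s$ and vectors $y_1,\dots,y_t\in\{\pm1\}^s$. Products of sign vectors are taken coordinatewise. Let $\mathcal G$ be the following list of affine functions of $\theta\in\mathbb R^d$:

- $\theta_j-2$ and $-\theta_j-2$, for each $j$;
- $\langle u,\theta_{J_k}\rangle-0.9s$, for each $k$ and each $u\in\{\pm1\}^s$ at Hamming distance more than $s/10$ from $y_k\mathcal C$.

There are at most $2d+t2^s\le N/2$ of them. Give each $g\in\mathcal G$ its own unpaired cell, with weight $e^{Rg(\theta)}$, where $R=3+\log(100nN)$. Give the cell $(i,\pm)$ weight $\exp(\pm\beta\sigma_i\theta_{j(i)})$, where $\tanh\beta=\rho$. All other cells have weight zero. Normalizing these weights defines a log-linear model of dimension at most $d$.

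*Two experiments.* Draw $\xi\in\{\pm1\}^d$, $\sigma$ and $J=(J_k)$ uniformly and independently. Put $z_i=\sigma_i\xi_{j(i)}$, and generate $Y$ from $p_z$. Under $P_0$, draw each $y_k$ uniformly from $\xi_{J_k}\mathcal C$. Under $P_1$, draw each $y_k$ uniformly from the cube.

Under $P_0$ we have $g(\xi)\le-1$ for all $g\in\mathcal G$. So the member of the model with $\theta=\xi$ is within total variation distance $Ne^{-R}\le1/(100n)$ of $p_z$. The test for the model therefore rejects with probability at most $0.11$.

Under $P_1$, call $k$ *violated* if $\xi_{J_k}$ is at distance more than $s/10$ from $y_k\mathcal C$. Each $k$ is violated with probability at least $1-2^{-0.03s}$. Let $m_j$ count the occurrences of $j$ in all the tuples, so that $E\sum m_j^2\le2ts$. With probability at least $0.98$, at least half of the $k$ are violated and $\sum m_j^2\le200ts$. We show that on this event $p_z$ is far from the model.

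Fix $\theta$ and put $G=\max_{g\in\mathcal G}g(\theta)$. If $G\ge1$, then $\|\theta\|_\infty\le3G$, and the paired cells have total weight at most $Ne^{3G}\le e^{RG}$. The unpaired cells then carry at least half the probability, so the distance from $p_z$ is at least $1/2$.

If $G<1$, then $\|\theta\|_\infty\le3$, and every violated $k$ has $\|\theta_{J_k}-\xi_{J_k}\|_1\ge s/20$. Thus
$$(ts/40)^2\le\Big(\sum_jm_j|\theta_j-\xi_j|\Big)^2\le200ts\cdot4\|\theta-\xi\|_1 ,$$
so that $\|\theta-\xi\|_1\ge cd$. Each pair contributes to the $L_1$ distance at least its probability under $p_z$ times the difference between the two conditional probabilities of its $+$ cell. The total variation distance is therefore at least
$$\frac1{4d}\sum_j|\tanh\beta\theta_j-\tanh\beta\xi_j|\ge c\rho\ge\alpha .$$
So the test rejects with probability at least $0.88$ under $P_1$. Consequently the laws of $(Y,\sigma,J,y)$ in the two experiments are at total variation distance at least $0.77$.

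*Distinguishing the experiments requires information.* Let $\pi$ be the posterior density of $\xi$ given $(Y,\sigma)$, relative to the uniform law. We have
$$E\log\pi(\xi)=I(\xi;Y\mid\sigma)\le I(z;Y),$$
and the negative part of $\log\pi(\xi)$ has mean at most 1. For $M>0$, put $\pi'=\pi1\{\pi\le e^M\}$. By Markov's inequality, the expected mass removed is at most $(I(z;Y)+1)/M$.

Fix $(Y,\sigma)$. The part of the likelihood ratio of $y$ that comes from $\pi'$ is
$$E_\xi\Big[\pi'(\xi)\prod_k\sum_{T\in\mathcal T}\chi_T(y_k\xi_{J_k})\Big],$$
where $\xi$ is now uniform. By orthogonality of the characters and independence of the entries of $J$, its variance over uniform $(J,y)$ is
$$V=E_{\xi,\xi'}\big[\pi'(\xi)\pi'(\xi')\big(A(\omega)^t-1\big)\big],\qquad\omega=\frac{\langle\xi,\xi'\rangle}d,\qquad A(\omega)=\sum_{T\in\mathcal T}\omega^{|T|}.$$
The properties of the code give
$$|A(\omega)|\le\min\big\{1+(32|\omega|)^{s/10},\,2^{s/2}\big\}\le e^{400s\omega^2}.$$
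For the last inequality, use the first term when $|\omega|<1/32$ and the second otherwise. In particular, $|A(\omega)|^t\le e^{d\omega^2/8}$.

Let $\omega_0=2^{-5-80/\zeta}$. Since $s\ge(\zeta/4)\log_2d$, we have $|A(\omega)|\le1+d^{-2}$ for $|\omega|\le\omega_0$. For larger $|\omega|$, bound one factor $\pi'$ by $e^M$ and use the sub-Gaussian estimate $Ee^{d\omega^2/4}\le\sqrt2$. This gives
$$V\le e^{1/d}-1+\sqrt2\,e^{M-d\omega_0^2/8}.$$
With $M=d\omega_0^2/16$ we have $V\le0.01$ for large $d$. Hence
$$0.77\le\frac{I(z;Y)+1}M+\frac12\sqrt{0.01},$$
which yields $I(z;Y)\ge c_\zeta d$. ∎

### 6.2 A Matching Mechanism for Large Models

The following mechanism depends on neither $d$ nor $\alpha$.

**Table 3.** The mechanism for unanticipated models.

1. Form the tables of four Poisson batches of mean size $m=n/8$.
2. Add independent Laplace noise of scale $2/\epsilon$ to every cell of each table.
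3. Publish the four noisy tables $X^1,\dots,X^4$.

**Theorem 4.** *The mechanism of Table 3 is $\epsilon$-differentially private. Put $\Xi=\sqrt N+(d+1)\log^3(nN)$. The mechanism supports dimension $d$ at distance $\alpha$ whenever*
$$n\ge C\left(\frac{\sqrt{N\Xi}}{\alpha\epsilon}+\frac\Xi{\alpha^2}\right).$$

For the uniform hypothesis, tests based on noisy cells were analyzed by Cai et al. [7] and by Amin, Joseph and Mao [3], who also improved on them by merging cells. Our concern is the dependence on $d$.

*Proof.* Moving a record changes at most one of the four tables, by at most 2 in $L_1$ norm. This proves privacy.

Let $\mathcal N$ be the set of Lemma 1(a) with $r=n$, and let $H=\log|\mathcal N|$. Products of vectors are taken cellwise. The analyst computes
$$g(x)=\big(\epsilon^{-2}+\max\{X^1(x),0\}\big)^{-1/2},\qquad\hat q=\arg\min_{q\in\mathcal N}\|g(X^2-mq)\|_2,$$
and rejects if
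$$Z=\big\langle g(X^3-m\hat q),\,g(X^4-m\hat q)\big\rangle$$
exceeds a large constant times $\Xi$. Put $\lambda=mp$ and $\varrho=\|g(\lambda-m\hat q)\|_2$.

Fix a cell and put $t=\epsilon^2\lambda$. We always have $g^2\lambda\le t$. Also $g^2\lambda\le2$ unless $X^1<\lambda/2$, and the Poisson and Laplace tail bounds give that event probability at most $2e^{-t/32}$. Thus, for $k\ge1$,
$$\big(E(g^2\lambda)^k\big)^{1/k}\le2+2te^{-t/(32k)}\le Ck.\tag{15}$$
Given $X^1$ and $X^2$, the coordinates in $Z$ have variances at most $g^2\lambda+8$. By Lemma 2, (15) and Markov's inequality, with probability at least $0.98$,
$$|Z-\varrho^2|\le\varrho^2/2+C\sqrt N.\tag{16}$$

Suppose that $p\in\mathcal M$, and choose $q^*\in\mathcal N$ within $1/n$ of $p$. Then $\|g(\lambda-mq^*)\|_2\le1$. Put $\xi=X^2-\lambda$. Let $v_q$ be the unit vector in the direction of $g(q-q^*)$, with $v_{q^*}=0$, and let $A=\max_{q\in\mathcal N}\langle g\xi,v_q\rangle$. The definition of $\hat q$ gives $\varrho^2\le1+2A(\varrho+1)$, and so $\varrho\le1+2A$.

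In each cell, Bernstein's inequality gives $(E|\xi|^k)^{1/k}\le C(\sqrt{k\lambda}+k/\epsilon)$. By independence, $g\le\epsilon$ and (15), it follows that $(E|g\xi|^k)^{1/k}\le Ck$. Taking $k=\log(eN)$ gives $E\|g\xi\|_\infty\le C\log(eN)$. Conditionally on $X^1$, symmetrization and the maximal inequality for Rademacher sums now yield
$$EA\le2\sqrt{2H}\,E\|g\xi\|_\infty\le C\sqrt H\log(eN).$$
So $\varrho^2\le C\Xi$ with probability at least $0.99$, and by (16) the test accepts.

Suppose instead that $p$ is at distance at least $\alpha$ from $\mathcal M$. Cauchy–Schwarz gives $(2\alpha m)^2\le\varrho^2\sum_xg(x)^{-2}$, and $E\sum_xg(x)^{-2}\le m+3N/\epsilon^2$. With probability at least $0.99$, therefore,
$$\varrho^2\ge\frac{c\alpha^2m^2}{m+N/\epsilon^2}.$$
The condition on $n$ makes this larger than any prescribed multiple of $\Xi$, and by (16) the test rejects. ∎

## 7 Conclusions

The difficulties observed in [24] are not inherent in checking a pre-specified model privately on a sparse table. For fixed $\alpha$ and $\epsilon$, every log-linear model can be checked with $\sqrt N+d$ records, up to logarithmic factors. In the range of Theorem 3, this is also the worst-case requirement for an analyst who holds the confidential table.

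There is an unavoidable loss when one private release must serve arbitrary models. For fixed $\zeta$, small $\alpha$, large $N$ and $\sqrt N\le d\le N^{1/(1+\zeta)}$, Theorems 3 and 4 show that the required sample size is
$$\frac{\sqrt{Nd}}{\alpha\epsilon}+\frac d{\alpha^2}$$
up to logarithmic factors. In this range, at fixed $\alpha$ and $\epsilon$, telling the curator the model in advance saves a factor of about $\sqrt{N/d}$.

These results concern orders of magnitude. We have not optimized the constants or the logarithms, and we claim no computational efficiency, since the procedures search over large nets. We have not shown that the factor $1/\epsilon$ in Theorem 2 is optimal. Finally, the lower bounds hold in the worst case over designs, and a particular hierarchical model may need fewer records.
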